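# A safe Hosmer–Lemeshow test that reads as few outcomes as possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calibration e-value of Henzi, Puke, Dimitriadis and Ziegel depends on the order in which the outcomes are processed, and they remove this dependence by averaging. This article chooses the order instead. Suppose that $n$ probability predictions are available and that $m$ of their outcomes may be looked up. Let $D$ be the improvement in Brier score that isotonic recalibration can achieve. Without assumptions on the predictions or the calibration curve, we show that the smallest $D$ detectable at level $\alpha$ has the exact order
$$
\frac{\log(m/\alpha)}{m}+\Big(\frac{\log(1/\alpha)}{mn}\Big)^{2/5}.
$$
An e-value attains this bound, and no adaptive procedure improves on it. We also determine, up to logarithmic factors, the optimal error $\sqrt{D/m}+1/m+n^{-2/3}$ for estimating $D$. Once $n\ge m^{3/2}$, testing and measuring miscalibration therefore cost as many outcomes as for a single coin, up to logarithms. With outcomes in random order, both are polynomially harder.

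## 1 Introduction

Let $(P_i,Y_i)_{i=1}^n$ be independent copies of a pair $(P,Y)\in(0,1)\times\{0,1\}$ with distribution $\mathbb Q$, where $P$ is a forecast of the event $Y=1$. Write $\bar\pi(P)=\mathbb E(Y\mid P)$ for the calibration curve. The hypothesis of calibration is
$$
\mathcal H=\{\mathbb Q:\ \bar\pi(P)=P\text{ almost surely}\}.
$$
Hosmer and Lemeshow (1980, henceforth HL) test it by comparing observed and expected counts in bins. Henzi et al. (2022) replace the bins by a sequence of bets derived from isotonic regression. They bound the growth rate of their e-value from below by the score improvement under the best monotone recalibration, and prove that this improvement vanishes only on $\mathcal H$. For the Brier score, the improvement is
$$
D(\mathbb Q)=\max_f\ \mathbb E\,\Gamma_f,\qquad \Gamma_f=(Y-P)^2-(Y-f(P))^2,
$$
where $f:[0,1]\to[0,1]$ is nondecreasing. Its sample version is the miscalibration statistic MCB of Dimitriadis et al. (2021). Henzi et al. use the logarithmic score, to which we return in Section 4.

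Sequential bets require an ordering of the sample. Henzi et al. average over all orderings. In their discussion, they note that systematic sampling based on the predictions would also be valid, and point to Duan et al. (2022) for the gains it may bring. In this article, we determine how much can be gained from any way of choosing the order. The question matters whenever predictions are cheap and outcomes are not, as when an outcome requires a chart review or an expert annotation.

Existing rates for calibration tests concern fully labelled samples. The guarantee of Henzi et al. is informative when the miscalibration exceeds $n^{-1/2}\log n$. Lee et al. (2023) obtain the optimal rate $n^{-4/5}$ for the squared calibration error of Lipschitz curves. Gopalan et al. (2025) study when the gain from a class of recalibration maps is testable, and Delong and Wüthrich (2025) extend the isotonic e-value to other responses. Ji et al. (2021) select labels adaptively to assess binned calibration by Bayesian methods.

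In property testing, it is known that chosen labels can remove the dependence on the complexity of a hypothesis. See Balcan et al. (2012), Blum and Hu (2018) and Backurs et al. (2020) for function classes, and Levi et al. (2014) for collections of means. To our knowledge, the optimal number of labels for calibration has not been determined.

Section 2 gives the detection boundary for all $m\le n$. For fixed $\alpha$, it is the rate for a fully labelled sample of size $\sqrt{mn}$, until it reaches a floor at $\log(m)/m$. The logarithm is unavoidable. Section 3 addresses the criticism that tests of exact calibration reject acceptable models (Nattino et al., 2020), by estimating $D$ itself at a nearly parametric rate. Our results concern rates, and we have not optimized constants.

## 2 Construction of ordered HL e-values

### 2.1 Preliminaries

An *audit with budget $m$* sees all $n$ predictions and an independent random seed. It then reads $m$ distinct outcomes $Y_{i_1},\dots,Y_{i_m}$, where each index may depend on everything seen before. Let $\mathcal F_t$ be the information after $t$ readings. For $\mathcal F_{t-1}$-measurable $q_t\in[0,1]$, put
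$$
E_t=\prod_{s=1}^t\Big(\frac{q_s}{P_{i_s}}\Big)^{Y_{i_s}}\Big(\frac{1-q_s}{1-P_{i_s}}\Big)^{1-Y_{i_s}}. \tag{1}
$$
This is the product of Henzi et al., taken in a chosen order. Under $\mathcal H$ we have $\mathbb E(Y_{i_t}\mid\mathcal F_{t-1})=P_{i_t}$. Hence $(E_t)$ is a test martingale, and it reaches $1/\alpha$ with probability at most $\alpha$.

It suffices to construct a test, because a Doob martingale turns it into bets; see Koning and van Meer (2025) for this device.

**Lemma 2.1.** *Suppose that an audit rejects with probability at most $\alpha\gamma$ under $\mathcal H$, conditionally on the predictions. Then there are $q_1,\dots,q_m$ such that $\mathbb Q(E_m\ge1/\alpha)\ge\mathbb Q(\text{reject})-\gamma$ for every $\mathbb Q$.*

*Proof.* Let $a_t$ be the null probability of rejection given $\mathcal F_t$. It does not depend on the distribution of $P$. Let $a_t(1)$ be its value when $Y_{i_t}=1$, and set $q_t=P_{i_t}a_t(1)/a_{t-1}$, or $q_t=P_{i_t}$ if $a_{t-1}=0$. The martingale property gives $E_m=1/a_0$ on rejection. By Markov's inequality, $a_0>\alpha$ has probability at most $\gamma$ given the predictions. ∎

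The maximizer $\pi^*$ in the definition of $D=D(\mathbb Q)$ is an $L^2$ projection onto a closed convex set. Consequently, with $\|\cdot\|$ the $L^2$ norm under the law of $P$,
$$
\mathbb E\,\Gamma_f\le D-\|f-\pi^*\|^2\quad\text{for all nondecreasing }f. \tag{2}
$$
Write $u=\pi^*(P)-P$. Taking the identity for $f$, and using $D=2\,\mathbb E[(Y-P)u]-\mathbb Eu^2$, we obtain
$$
\mathbb Eu^2\le D,\qquad \mathbb E[(Y-P)u]\ge D/2. \tag{3}
$$

Throughout, $0<\alpha\le1/4$ and
$$
\ell=\log(1/\alpha),\qquad L=\log(m/\alpha),\qquad \delta_{m,n}=\frac Lm+\Big(\frac{\ell}{mn}\Big)^{2/5}.
$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The constant $C_\beta$ may depend on $\beta$.

### 2.2 A single bin

Residuals of opposite signs can cancel within a bin, so we use their largest partial sum in place of their total. This quantity can be estimated from a subsample.

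**Lemma 2.2.** *Let $(\xi_a,j_a)_{a=1}^t$ be iid, with $|\xi_a|\le1$ and $j_a$ integer-valued. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$
\sup_k\Big|\frac1t\sum_{a=1}^t\xi_a1\{j_a\le k\}-\mathbb E[\xi_11\{j_1\le k\}]\Big|<6\sqrt{x/t}.
$$

*Proof.* Symmetrize, sort by $j_a$ and apply Doob's $L^2$ inequality. This bounds the expected supremum by $4/\sqrt t$. Changing one pair moves the supremum by at most $2/t$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{2x/t}$ with probability at most $e^{-x}$. ∎

The largest partial sum is also dominated by a quadratic form of bounded size. For $x\in\mathbb R^b$, let $s(x)=\max_{k\le b}|x_1+\dots+x_k|/b$.

**Lemma 2.3.** *For every $b$ there is a positive semidefinite $b\times b$ matrix $A_b$ with Frobenius norm at most $10$ such that $b\,s(x)^2\le10\,x^\top A_bx$ for all $x$.*

*Proof.* Pad $x$ with zeros to length $2^H$, where $b\le2^H<2b$. For $0\le l\le H$, let $\Pi_l$ be the orthogonal projection onto vectors that are constant on dyadic intervals of length $2^{H-l}$. Let $A_b$ be the leading $b\times b$ block of $\sum_l2^{-2l/3}\Pi_l$. Its Frobenius norm is at most $\sum_l2^{-l/6}\le10$.

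An initial segment is a disjoint union of dyadic intervals, at most one of each length. Therefore
$$
|x_1+\dots+x_k|^2\le\Big(\sum_l2^{(H-l)/2}\|\Pi_lx\|_2\Big)^2\le2b\Big(\sum_l2^{-l/3}\Big)x^\top A_bx\le10\,b\,x^\top A_bx.\qquad∎
$$

### 2.3 Choosing the bins

The next lemma provides few bins that together detect every monotone improvement. The construction follows the idea of the adaptive partitions of Birman and Solomyak (1967). For an interval $B$ of indices, $r_B$ denotes the restriction of a vector $r$ to $B$.

**Lemma 2.4.** *Let $M\ge4$ and $0\le p_1\le\dots\le p_M\le1$. There is a partition of $\{1,\dots,M\}$ into at most $C\sqrt M$ intervals $B$, depending only on $p$, such that for all $r\in\mathbb R^M$ and all nondecreasing $f\in[0,1]^M$,*
$$
\Big(\sum_jr_j(f_j-p_j)\Big)^2\le225\Big(1+\sum_j(f_j-p_j)^2\Big)\sum_B|B|\,s(r_B)^2.
$$

*Proof.* Extend $p$ and $f$ by $0$ to the left and by $1$ to the right, and put $u_j=f_j-p_j$. Define
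$$
d(i)=\max\{d\in\mathbb N:\ d\,(p_{i+d}-p_{i-d})\le4\},\qquad i\in\mathbb Z.
$$
Then $d(i)\ge4$, and $d(i)\le M$ for $1\le i\le M$. Comparing nested windows gives $|d(i+1)-d(i)|\le1$. Form the intervals from left to right. The interval that starts at $a$ has length $b=\lfloor d(a)/4\rfloor\ge d(a)/8$, except that the last one is cut off at $M$.

To count the intervals, consider those with $2^k\le d(a)<2^{k+1}$. Their starting points are at least $2^{k-3}$ apart, so there are at most $9M2^{-k}$ of them. Each also satisfies $p_{a+2^{k+1}}-p_{a-2^{k+1}}>2^{1-k}$, and these windows overlap at most 33 times. So there are at most $33\cdot2^{k-1}$ of them. Summing the smaller bound over $k$ gives $C\sqrt M$.

Let $B^*=\{a-b,\dots,a+2b-1\}$, and let $\lambda_B$ be the increase of $p$ over $B^*$. The definition of $d$ gives $b\lambda_B\le1$. If $i\in B^*$, then $|i-a|\le d(a)/2$, so $d(a)/2\le d(i)\le3d(a)/2$. The starting points of all such intervals thus lie within $d(i)$ of $i$ and are at least $d(i)/12$ apart. Hence each $i$ belongs to at most 25 sets $B^*$, and $\sum_B\lambda_B\le25$.

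Let $V_B$ be the total variation of $u$ on $B$ plus $|u_{a+b-1}|$. For $i$ in the left third and $j$ in the right third of $B^*$, monotonicity gives
$$
V_B\le|u_j|+(f_j-f_i)+(p_j-p_i)\le2|u_j|+|u_i|+2\lambda_B.
$$
Squaring and averaging over $i$ and $j$ yields $bV_B^2\le9(\sum_{j\in B^*}u_j^2+\lambda_B)$. Therefore $\sum_B|B|V_B^2\le225(1+\sum_ju_j^2)$. Summation by parts gives $|\sum_{j\in B}r_ju_j|\le|B|\,s(r_B)V_B$, and the Cauchy–Schwarz inequality completes the proof. ∎

We now apply the lemma to data. Fix $\delta\in(0,1]$ and let $M=\lceil16/\delta\rceil$. Break ties among predictions by independent uniform marks. The first $\lfloor n/2\rfloor$ predictions form a training set, whose outcomes are not needed. Their empirical quantiles at levels $j/M$ divide the marked prediction range into $M$ ordered *cells*. Let $p_j$ be the prediction value at the right end of cell $j$, with $p_M=1$.

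Lemma 2.4 groups the cells into $g\le C\delta^{-1/2}$ *bins*. The other $N=\lceil n/2\rceil$ observations form the test set. Conditionally on the training set, define
$$
r_j=M\,\mathbb E[(Y-P)1\{\text{cell }j\}],\qquad w_B=|B|/M,\qquad s_B=s(r_B).
$$

**Lemma 2.5.** *Suppose that every cell has probability in $[1/(2M),2/M]$ and that $D\ge\delta$. Then $\sum_Bw_Bs_B^2\ge c_1\delta$, where $c_1=1/21600$.*

*Proof.* Put $f_j=\pi^*(p_j)$, $u_j=f_j-p_j$ and $f_0=p_0=0$. On cell $j$ we have $|u-u_j|\le\omega_j:=\max(f_j-f_{j-1},p_j-p_{j-1})$. Here $\omega_j\le1$ and $\sum_j\omega_j\le2$. By (3),
$$
\frac1M\sum_jr_ju_j\ge\frac D2-\frac4M\ge\frac D4,\qquad \frac1M\sum_ju_j^2\le4D+\frac{16}M\le5D.
$$
Insert these bounds into Lemma 2.4 and use $1+5MD\le6MD$. ∎

### 2.4 A test with optimal power guarantees

The signal in Lemma 2.5 may be spread thinly over many bins, or it may lie in bins that are significant on their own. The test has one step for each case.

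For a test observation $i$, let $j(i)$ be its cell and $\varepsilon_i=Y_i-P_i$. For a set $\mathcal S$ of bins, let $A$ be the block diagonal $M\times M$ matrix with blocks $A_{|B|}$ for $B\in\mathcal S$ and zeros elsewhere. If bin $B$ contains $n_B$ test observations, put
$$
Z=\frac MN\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}A_{j(i),j(i')},\qquad
\sigma_B=\max_{k\in B}\Big|\frac1{n_B}\sum_{i:\,j(i)\in B,\ j(i)\le k}\varepsilon_i\Big|.
$$
For a desired power $1-\beta$, set
$$
\gamma=\beta/6,\qquad \delta=C_0\delta_{m,n},\qquad K=1024/(c_1\delta),\qquad J=\lceil\log_2L\rceil.
$$
The constant $C_0$, which depends only on $\beta$, and the universal constants $C_1,C_2$ are fixed in the proof. For an integer $k\ge1$, call $(B,k)$ *admissible* if $4^k\le\min\{K,\ n_B/(4C_2L)\}$.

> **Algorithm 1: Testing calibration with budget $m$**
>
> 1. Form the cells and bins. Stop without rejecting unless every cell contains between $N/(4M)$ and $4N/M$ test observations.
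> 2. Put each bin into $\mathcal S$ independently with probability $\gamma m/(2n)$, and read all test outcomes in these bins. Reject if $Z>C_1(\sqrt{|\mathcal S|\ell}+\ell)$.
> 3. Carry out up to $m$ independent *probes*, each as follows.
>    - Draw $B$ with probability $w_B$ and, independently, $k\ge1$ with probability $3\cdot4^{-k}$. End the probe if $(B,k)$ is not admissible.
>    - For $v=1,\dots,J$, draw $288\cdot2^v4^k$ test observations from $B$ with replacement. Compute the analogue $\hat\sigma$ of $\sigma_B$ from these draws. End the probe if $\hat\sigma<2^{-k}$.
>    - If the probe passes all $J$ stages, reject and stop.
>
> Steps 2 and 3 are each abandoned if they would read more than $m/2$ outcomes.

Step 3 makes many short visits to bins and few long ones. This allocation is Levin's work investment strategy (Goldreich, 2017), combined with early stopping as in searches for a biased coin (Jamieson et al., 2016).

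**Theorem 2.6.** *Let $1\le m\le n$, $0<\alpha\le1/4$ and $0<\beta<1$.*

*(i) There is an e-value of the form (1) such that $\mathbb Q(E_m\ge1/\alpha)\ge1-\beta$ for every $\mathbb Q$ with $D(\mathbb Q)\ge C_\beta\,\delta_{m,n}$.*

*(ii) If $\delta_{m,n}\le1$, every audit with budget $m$ and level $\alpha$ has power less than $1/2$ against some $\mathbb Q$ with $D(\mathbb Q)\ge c\,\delta_{m,n}$. One may take $P$ uniform on $[1/4,3/4]$ and $\bar\pi$ nondecreasing.*

For fixed error probabilities, the number of outcomes needed to detect $D\ge\delta$ is thus of order
$$
\frac{\log(1/\delta)}\delta+\frac1{n\delta^{5/2}},
$$
provided that the sample contains that many. The distribution of $P$ is fixed in part (ii). If outcomes are read in order of arrival, the other predictions therefore carry no information, and the bound with $n=m$ applies. Such an audit needs order $\delta^{-5/4}$ outcomes.

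*Proof of part (i).* We may assume $\delta\le1$, since $D\le1$. We show that Algorithm 1 has level $\alpha$ given the predictions, and power at least $1-5\gamma$ when $D\ge\delta$. Replacing $\alpha$ by $\alpha\gamma$ changes $\delta_{m,n}$ by at most a factor $C_\beta$, so Lemma 2.1 then proves the claim.

Given the full data, Lemma 2.2 shows that at stage $v$ of a probe,
$$
\Pr(|\hat\sigma-\sigma_B|\ge2^{-k-1})\le\exp(-2^{v+1}). \tag{4}
$$

*Level.* Condition on the predictions and marks. Under $\mathcal H$, the $\varepsilon_i$ are independent, centred and bounded by one. For a symmetric matrix $W$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
\Pr\big(\varepsilon^\top W\varepsilon>C(\|W\|_F\sqrt x+\|W\|_{\rm op}x)\big)\le2e^{-x}.
$$
If Step 1 is passed, the matrix of $Z$ has $\|W\|_F\le C\sqrt{|\mathcal S|}$ and $\|W\|_{\rm op}\le C$. So Step 2 has level $\alpha/2$ for a suitable $C_1$.

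Hoeffding's maximal inequality gives $\Pr(n_B\sigma_B^2>x)\le2e^{-2x}$. Since $g\le C\sqrt m$, we can choose $C_2$ so that, with probability at least $1-\alpha/4$, all bins satisfy $n_B\sigma_B^2\le C_2L$. On this event, $\sigma_B\le2^{-k-1}$ for every admissible pair. By (4), some probe then passes its last stage with probability at most $me^{-2L}\le\alpha/4$.

*Power.* By Chernoff's bound, the condition on cell probabilities in Lemma 2.5 and the condition in Step 1 both hold, except with probability $CMe^{-cn/M}$. Since $\delta\ge C_0n^{-4/5}$, we have $n/M\ge cC_0n^{1/5}$, and this probability is at most $\gamma$ for large $C_0$.

Fix a training set for which Lemma 2.5 applies. Put $x_B=nw_Bs_B^2$, so that $\sum_Bx_B\ge c_1n\delta$. Call $B$ *weak* if $x_B\le C_3L$, and *strong* otherwise. The constant $C_3$ depends only on $\beta$ and is chosen in Case 2, before $C_0$.

*Case 1: the weak bins contribute at least $c_1n\delta/2$.* Let $X$ be the sum of $x_B$ over the weak bins in $\mathcal S$. Then $\mathbb EX\ge c\gamma m\delta$ and $\operatorname{Var}X\le C_3L\,\mathbb EX$. Since $m\delta\ge C_0L$, we have $X\ge c\gamma m\delta$ except with probability $\gamma$ when $C_0$ is large. By Markov's inequality, except with probability $2\gamma$, Step 2 stays within its budget and $|\mathcal S|\le mg/n$. In that case,
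$$
|\mathcal S|\,\ell\le\frac{Cm\ell}{n\sqrt\delta}\le C\,C_0^{-5/2}(m\delta)^2,
$$
so the rejection threshold is at most $Cm\delta/C_0$.

Given $\mathcal S$ and the training set, $Z$ is a multiple of a U-statistic of the iid test set. By Lemma 2.3,
$$
\mathbb EZ=\frac{N-1}Mr^\top Ar\ge cX\ge c\gamma m\delta.
$$
Its kernel $\varepsilon_1\varepsilon_2A_{j(1),j(2)}$ has second moment at most $4\|A\|_F^2/M^2$. The conditional mean of the kernel given one observation has second moment at most $2\|Ar\|_2^2/M^3$. Hence
$$
\operatorname{Var}Z\le8\|A\|_F^2+\frac{8N}M\|Ar\|_2^2\le C(|\mathcal S|+\mathbb EZ).
$$
For large $C_0$, Chebyshev's inequality shows that $Z$ exceeds the threshold except with probability $\gamma$.

*Case 2: the strong bins contribute at least $c_1n\delta/2$.* Given the bin counts, the test observations in a bin are iid, and the population version of $\sigma_B$ is at least $s_B/2$. By Lemma 2.2, except with probability $\gamma$, all nonempty bins satisfy
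$$
\sigma_B\ge s_B/2-6\sqrt{\log(g/\gamma)/n_B}.
$$
Step 1 ensures $n_B\ge nw_B/8$, and $\log(g/\gamma)\le C_\beta L$. For large $C_3$, every strong bin therefore has $\sigma_B\ge s_B/4$ and $n_B\sigma_B^2\ge64C_2L$. Condition on such data, so that the probes are iid.

By (4), a probe leads to rejection with probability at least
$$
\Lambda=\sum_{(B,k)\text{ admissible}}w_B4^{-k}\,1\{\sigma_B\ge2^{1-k}\}.
$$
The strong bins with $\sigma_B^2\ge c_1\delta/64$ contribute at least $c_1\delta/64$ to $\sum_Bw_B\sigma_B^2$. For each of them, the smallest $k\ge1$ with $\sigma_B\ge2^{1-k}$ satisfies $4^k\le16/\sigma_B^2$ and is therefore admissible. It follows that $\Lambda\ge1/K$.

It remains to bound the number of draws. By (4), an admissible probe with $\sigma_B\le2^{-k-1}$ makes at most $C4^k$ draws on average. Every admissible probe makes at most $CL4^k$. The expected number of draws in one probe is thus at most
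$$
C\log K+CL\sum_{(B,k)\text{ admissible}}w_B\,1\{\sigma_B>2^{-k-1}\}.
$$
For each $B$, at most two admissible $k$ have $(B,k+2)$ inadmissible. Replacing $k$ by $k+2$ in the other terms bounds the sum by $2+K\Lambda$. Since $\log K\le CL$, Wald's identity bounds the expected number of draws up to the first rejection by
$$
CL(1+K\Lambda)/\Lambda\le CLK\le Cm/C_0.
$$
The expected number of probes is at most $K\le Cm/C_0$. For large $C_0$, Step 3 therefore rejects within its limits except with probability $2\gamma$. ∎

*Proof of part (ii).* Let $P$ be uniform on $[1/4,3/4]$, and let $\mathbb P_0$ be the law of everything the audit sees under calibration. Suppose that the audit has power at least $1/2$ under a mixture $\mathbb P_1$ of alternatives. Then data processing gives
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\tfrac12\log\frac1{4\alpha(1-\alpha)}\ge\ell/10. \tag{5}
$$
It suffices to treat the three terms $\ell/m$, $(\ell/mn)^{2/5}$ and $\log(m)/m$ separately. In each case $c'$ is a small universal constant.

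*The term $\ell/m$.* Take $\bar\pi(p)=p+h$ with $h^2=c'\ell/m$, so that $D=h^2$. Each reading adds at most $16h^2/3$ to the divergence, which contradicts (5).

For the other two terms, divide $[1/4,3/4]$ into $g$ intervals $I$ of length $h=1/(2g)$, and put $\psi_I(p)=\operatorname{dist}(p,I^c)\le h/2$. For $\zeta_I\in[-1,1]$, the curve $\bar\pi(p)=p+\sum_I\zeta_I\psi_I(p)$ is nondecreasing with values in $[1/4,3/4]$, and
$$
D=\frac{h^2}{12g}\sum_I\zeta_I^2.
$$
A reading in $I$ multiplies the likelihood ratio by $1+\zeta_Ia$, where $a=\psi_I(P)(Y-P)/(P(1-P))$. Here $|a|\le2h$ and $1+\zeta_Ia\ge1/3$. Let $T_I$ be the total number of readings in $I$.

*The term $(\ell/mn)^{2/5}$.* Following Ingster (1987), let the $\zeta_I$ be independent random signs. Condition on the predictions, and let $\bar n$ be the largest number of them in one interval. Under $\mathbb P_1$, the posterior mean $z_{I,t}$ of $\zeta_I$ is a martingale. It moves only at readings in $I$, and then by $|a|(1-z^2)/(1+za)\le6h$. Thus
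$$
\sum_I\mathbb E z_{I,m}^2\le36h^2m. \tag{6}
$$
A reading in $I$ at time $t$ adds at most $\frac43h^2z_{I,t-1}^2$ to the divergence, and $T_I\le\bar n$. By Doob's inequality and (6), the conditional divergence is at most $192h^4m\bar n$. Now $\mathbb E\bar n\le n/g+\sqrt n$ and $m\sqrt n\le(mn)^{3/4}$, so
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le12\,\big\{mn/g^5+(mn/g^5)^{3/4}\big\}.
$$
For $g=\lceil(mn/(c'\ell))^{1/5}\rceil$ this contradicts (5), while $D=1/(48g^2)\ge c(\ell/mn)^{2/5}$.

*The term $\log(m)/m$.* For bounded $m$ the first term covers this one, so let $m$ be large and $\delta=c'\log(m)/m$. We construct one mixture for each of many scales and show that a reading is useful for only boundedly many of them.

Consider all $g=2^k$ for which $m^{-0.45}\le h\le m^{-0.35}$. There are at least $c\log m$ such $k$. At scale $k$, let the $\zeta_I$ be independent Bernoulli variables with mean $\rho_k=24\delta/h^2\le1/2$, and call the resulting mixture $\mathbb P^{(k)}$. Then $D$ has prior mean $2\delta$. The prior probability of $D<\delta$ is at most $4/(g\rho_k)$, which tends to zero uniformly over these scales.

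Fix $k$ and write $\rho=\rho_k$. The likelihood ratio of $\mathbb P^{(k)}$ to $\mathbb P_0$ is $\prod_I(1+\rho X_{I,m})$, where $1+X_{I,t}$ is the product of the factors $1+a$ from readings in $I$ up to time $t$. Each $X_I$ is a $\mathbb P_0$-martingale that starts at zero.

Fix $I$ and put $x_I=h^2T_I$. Let $\tau$ be the first time at which $X_I\ge1$, or $I$ has been read $h^{-2}$ times, or $t=m$. Up to $\tau$, the increments of $X_I$ are at most $4h$ in absolute value. So $X_{I,\tau}\le2$, and the quadratic variation at $\tau$ is at most $16\min(x_I,1)$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$,
$$
\mathbb E_0[-\log(1+\rho X_{I,\tau})]\le16\rho^2\,\mathbb E_0x_I.
$$
After $\tau$, the quantity $-\log(1+\rho X_I)$ can increase by at most $\log\{(1+2\rho)/(1-\rho)\}\le4\rho$. Burkholder's inequality gives
$$
\mathbb P_0(\tau<m)\le\mathbb E_0X_{I,\tau}^4+\mathbb P_0(x_I\ge1)\le C\,\mathbb E_0\min(x_I,1)^2.
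$$
Summing over $I$ and using $\rho x_I=24\delta T_I$, we find
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le C\delta\ \mathbb E_0\sum_{I:\,T_I>0}T_I\big\{\rho_k+\min(x_I,1/x_I)\big\}. \tag{7}
$$

We now sum (7) over $k$, one reading at a time. The intervals that contain a given reading are nested, so $x_I$ falls by a factor of at least four from each scale to the next. The terms $\min(x_I,1/x_I)$ for this reading therefore sum to at most $8/3$. Also $\sum_k\rho_k\le1$. Hence
$$
\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P^{(k)})\le C\delta m=Cc'\log m,
$$
and some scale has divergence at most $Cc'$. For small $c'$, Pinsker's inequality bounds the power under this mixture by $1/3$. Power at least $1/2$ against all its members with $D\ge\delta$ would give $1/2-o(1)$, a contradiction. ∎

### 2.5 A version without a budget

The budget need not be fixed in advance. Run Algorithm 1 with budgets $2^j\le n$ and levels $\alpha/(2j^2)$ for $j=1,2,\dots$, and stop at the first rejection. The overall level is at most $\alpha$. For every $4\le m\le n$, this single test rejects within $m$ readings, with probability at least $1-\beta$, whenever
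$$
D\ge C_\beta\Big\{\frac{\log(m/\alpha)}m+\Big(\frac{\log(1/\alpha)+\log\log m}{mn}\Big)^{2/5}\Big\}.
$$
To see this, apply the power bound for Algorithm 1 to the largest $j$ with $2^{j+1}\le m$.

## 3 Application: Measuring miscalibration

A rejection does not tell whether the miscalibration is large enough to matter. We now choose the order so as to estimate $D$.

Fix the data, sorted so that $p_1\le\dots\le p_n$, with outcomes $y_1,\dots,y_n$. Let $D_n$ be the value of $D$ at their empirical distribution. This is the MCB statistic that one would compute from all $n$ outcomes. Let $\mathcal K=\{0,n\}\cup\{k:p_k<p_{k+1}\}$ be the possible cut points, and define
$$
G_\theta(k)=\frac1n\sum_{i\le k}(y_i-\theta),\qquad e_\theta(k)=G_\theta(k)-\min_{\mathcal K}G_\theta,\qquad R(\theta)=e_\theta(k_\theta),
$$
where $k_\theta=\#\{i:p_i\le\theta\}$. The mixture representation of the Brier score (Schervish, 1989) reads
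$$
(y-p)^2-(y-f)^2=2\int_0^1(y-\theta)\big(1\{p\le\theta\}-1\{f\le\theta\}\big)\,d\theta.
$$
The isotonic regression is the slope of the greatest convex minorant of the cumulative sums. Its lower level sets therefore minimize $G_\theta$ for all $\theta$ at once, and
$$
D_n=2\int_0^1R(\theta)\,d\theta. \tag{8}
$$

We estimate this integral by sampling $\theta$ and searching for the minimum of $G_\theta$. For a particular $\theta$, the function $G_\theta$ may be almost flat, which makes the search expensive. The following lemma shows that such $\theta$ are rare, whatever the data.

**Lemma 3.1.** *Let $W(\theta,\eta)$ be the diameter of $\{k/n:k\in\mathcal K,\ e_\theta(k)\le\eta\}$. Then*
$$
\int_0^1W(\theta,\eta)^2\,d\theta\le8\eta\,\{1+\log_+(1/(8\eta))\}.
$$

*Proof.* The function $V(\theta)=-\min_{\mathcal K}G_\theta$ is convex on $\mathbb R$, with slope increasing from 0 to 1. For $s>0$, the second difference $V(\theta+s)+V(\theta-s)-2V(\theta)$ is thus nonnegative and integrates to $s^2$.

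If $e_\theta(k)\le\eta$, then $V(\theta\pm s)\ge V(\theta)-\eta\pm sk/n$. So the second difference is at least $sW(\theta,\eta)-2\eta$. With $s=4\eta/t$, Markov's inequality shows that $\{\theta:W(\theta,\eta)>t\}$ has measure at most $8\eta/t^2$. Integrating $2t\min(1,8\eta/t^2)$ over $[0,1]$ gives the claim. ∎

The algorithm below combines elimination of cut points, as in agnostic active learning (Balcan et al., 2006), with multilevel Monte Carlo (Giles, 2008). Fix an integer $H\ge1$ and write $\eta_l=2^{-l}$.

> **Algorithm 2: Estimating $D_n$**
>
> A *search* draws $\theta$ uniformly from $[0,1]$ and starts with $\mathcal K_0=\mathcal K$ and $\kappa_0=k_\theta$. Its round $l\ge1$ is as follows.
>
> 1. Let $a$ and $a'$ be the smallest and largest elements of $\mathcal K_{l-1}$, and let $\nu=(a'-a)/n$. If $\nu=0$, keep $\mathcal K_l=\mathcal K_{l-1}$ and $\kappa_l=\kappa_{l-1}$, put $\Delta_l=0$, and end the round.
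> 2. Draw $t=\lceil2880H\nu^2/\eta_l^2\rceil$ indices $i$ from $\{a+1,\dots,a'\}$ with replacement. Let $\hat G(k)$ be the average of $\nu(y_i-\theta)1\{i\le k\}$ over these draws. Let $\tilde G$ be an independent copy of $\hat G$.
> 3. Put $\mathcal K_l=\{k\in\mathcal K_{l-1}:\hat G(k)\le\min_{\mathcal K_{l-1}}\hat G+\eta_l\}$. Let $\kappa_l$ be an element of $\mathcal K_l$ closest to $k_\theta$, and put $\Delta_l=\tilde G(\kappa_{l-1})-\tilde G(\kappa_l)$.
>
> For each $l=1,\dots,H$, run $2^{H-l}$ new independent searches up to round $l$, and let $\bar\Delta_l$ be the average of their $\Delta_l$. Return $\hat D=2\sum_l\bar\Delta_l$.

**Theorem 3.2.** *Let $2\le m\le n$, $0<\beta<1$ and $\epsilon_m=(\log m)^3/m$. There is an audit with budget $m$ whose output $\hat D$ satisfies (i) and (ii).*

*(i) For every fixed data set, with probability at least $1-\beta$,*
$$
|\hat D-D_n|\le C_\beta\big(\sqrt{D_n\epsilon_m}+\epsilon_m\big).
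$$

*(ii) For every $\mathbb Q$, with probability at least $1-\beta$,*
$$
|\hat D-D|\le C_\beta\big(\sqrt{D\epsilon_m}+\epsilon_m+n^{-2/3}\big).
$$

*(iii) Conversely, let $\max(1/m,n^{-2/3})\le d\le1$. For every audit with budget $m$ and output $\hat D$, there is a $\mathbb Q$ with $D\le d$ under which, with probability at least $1/4$,*
$$
|\hat D-D|\ge c\big(\sqrt{d/m}+n^{-2/3}(\log n)^{-3}\big).
$$

Inverting (ii) gives confidence intervals for $D$ that are valid for every $\mathbb Q$. In particular, one can distinguish acceptable calibration, $D\le d$, from $D\ge2d$ as soon as $d\ge C_\beta(\epsilon_m+n^{-2/3})$. The lower bounds use fixed distributions of $P$. For outcomes read in order of arrival, (iii) therefore applies with $n=m$, and the error floor is $m^{-2/3}$ in place of $1/m$, up to logarithms.

*Proof.* For part (i), call a search *accurate* if in every round $\hat G$ is within $\eta_l/4$ of $G_\theta-G_\theta(a)$ on $\mathcal K_{l-1}$. By Lemma 2.2 with $x=5H$, a search is inaccurate with probability at most $He^{-5H}\le16^{-H}$. For an accurate search, induction on $l$ gives
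$$
\{e_\theta\le\eta_l/2\}\subseteq\mathcal K_l\subseteq\{e_\theta\le2\eta_l\}. \tag{9}
$$
Indeed, $\mathcal K_{l-1}$ contains a minimizer of $G_\theta$, so $\hat G-\min\hat G$ is within $\eta_l/2$ of $e_\theta$ on $\mathcal K_{l-1}$.

Given everything before the draws for $\tilde G$, the mean of $\Delta_l$ is $e_\theta(\kappa_{l-1})-e_\theta(\kappa_l)$. These means telescope, so (8) and (9) give
$$
0\le D_n-\mathbb E\hat D=2\,\mathbb E\,e_\theta(\kappa_H)\le C2^{-H}.
$$
The conditional variance of $\Delta_l$ is at most $\nu^2/t\le\eta_l^2$, and $|\Delta_l|\le1$. In an accurate search, its conditional mean is at most $4\eta_l$ in absolute value. If moreover $R(\theta)\le\eta_l/2$, then $\kappa_{l-1}=\kappa_l=k_\theta$ and $\Delta_l=0$. Hence
$$
\mathbb E\Delta_l^2\le17\eta_l^2\Pr(R(\theta)>\eta_l/2)+16^{-H}.
$$
Since $\sum_l\eta_l1\{\eta_l<2R\}\le4R$, we obtain $\operatorname{Var}\hat D\le C(2^{-H}D_n+16^{-H})$.

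By (9) and Lemma 3.1, round $l$ has $\mathbb E\nu^2\le CH\eta_l$. A search up to round $l$ therefore makes at most $CH^22^l$ draws on average, and the whole algorithm at most $CH^32^H$. Choose the largest $H$ for which this is at most $\beta m/4$, and return zero if the budget runs out. If no such $H$ exists, $m$ is bounded in terms of $\beta$ and $\hat D=0$ suffices. Otherwise $2^{-H}\le C_\beta\epsilon_m$. The inequalities of Markov and Chebyshev now prove (i), with failure probability at most $\beta/2$.

For part (ii), it remains to show that, except with probability $\beta/2$,
$$
|D_n-D|\le C_\beta(\sqrt{D/n}+n^{-2/3}). \tag{10}
$$
Let $\mathbb E_n$ denote the sample mean. By (3), $\mathbb E_n\Gamma_{\pi^*}$ has mean $D$ and variance at most $4D/n$.

Monotone $[0,1]$-valued functions have $L^2$ bracketing entropy at most $C/\eta$ at radius $\eta$, under every distribution. The maximal inequality for bounded classes then gives, for $\eta\ge n^{-1/3}$,
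$$
\mathbb E\sup_{\|f-\pi^*\|\le\eta}\big|(\mathbb E_n-\mathbb E)(\Gamma_f-\Gamma_{\pi^*})\big|\le C\sqrt{\eta/n};
$$
see van der Vaart and Wellner (1996, Theorem 2.7.5 and Lemma 3.4.2). For $\eta=C_\beta n^{-1/3}$, the supremum is less than $\eta^2$ except with probability $\beta/4$.

On that event, (2) shows that $f\mapsto\mathbb E_n(\Gamma_f-\Gamma_{\pi^*})$ is at most $\eta^2$ on the ball of radius $\eta$ and negative on its boundary. This function is concave and vanishes at $\pi^*$, so it is also negative outside the ball. Thus $0\le D_n-\mathbb E_n\Gamma_{\pi^*}\le\eta^2$, and (10) follows.

For part (iii), we treat the two terms separately. First let $P=1/2$ and $\mathbb EY=1/2+x$, so that $D=x^2$. Compare $x=\sqrt d/4$ with $x=\sqrt d/4-1/(8\sqrt m)$. The values of $D$ differ by at least $\sqrt{d/m}/32$, and the divergence after $m$ readings is at most $1/12$. The two-point method gives the first term. It also covers the second term for bounded $n$.

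For large $n$ we use moment matching, as in Lepski et al. (1999). Let $g=\lceil n^{1/3}\rceil$, $h=1/(8g)$ and $z_j=1/4+4hj$ for $j=1,\dots,g$. Let $P$ be uniform on the $2g$ points $z_j$ and $z_j+n^{-2}$. For $|x_j|\le h$, put
$$
\bar\pi(z_j)=z_j-x_j,\qquad \bar\pi(z_j+n^{-2})=z_j+x_j.
$$
Isotonic regression leaves a pair with $x_j\ge0$ unchanged and pools any other pair to $z_j$. So $D=g^{-1}\sum_j(x_j)_+^2+O(n^{-2})\le d$.

Let $k$ be the smallest odd integer above $\log n$. Define two priors by $x_j=h\cos T_j$, where the $T_j$ are iid on $[0,\pi]$ with density $(1\pm\cos kt)/\pi$. Their moments of order below $k$ agree. Their means of $(x_j)_+^2$ differ by
$$
\frac{2h^2}\pi\Big|\int_0^{\pi/2}\cos^2t\,\cos kt\,dt\Big|=\frac{4h^2}{\pi k(k^2-4)}\ge\frac{h^2}{k^3}.
$$
The fluctuations of $D$ under either prior are $O(h^2/\sqrt g)$, which is negligible in comparison.

Now reveal all $n$ outcomes. With probability tending to one, each pair has $n_j\le2n/g$ observations. Relative to iid Bernoulli$(z_j)$ outcomes, the likelihood of pair $j$ is $\prod_i(1+x_j\xi_i)$, where the $\xi_i$ are independent and centred with variance at most $16/3$. Expanding the product, the squared $L^2$ distance between the two mixture likelihoods is at most
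$$
4\sum_{l\ge k}\binom{n_j}l(16h^2/3)^l\le\frac8{k!}.
$$
The total variation distance between the two full mixtures is thus at most $g\sqrt{2/k!}+o(1)$, which tends to zero. Every estimator therefore errs by at least $h^2/(3k^3)$, with probability at least $1/2-o(1)$, under one of the priors. ∎

## 4 Discussion

This article shows that the order of the bets in a safe HL test changes its detection rate, and identifies the best rate that any order can achieve.

A chosen order also makes auditing a forecast much cheaper than repairing it. Consider the random sign alternatives in the proof of Theorem 2.6(ii). The posterior expected gain of any recalibration map is at most $(D/g)\sum_Iz_{I,m}^2$. By (6), its expected gain is at most $CmD^{5/2}$. Recovering a fixed fraction of $D$ thus needs at least order $D^{-3/2}$ outcomes, however they are selected. With enough predictions, $D$ can be measured to within a constant factor from about $1/D$ outcomes.

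Our results transfer to the logarithmic score if the predictions lie in $[\kappa,1-\kappa]$. The quantity of Henzi et al. is $\int_0^1R(\theta)/\{\theta(1-\theta)\}\,d\theta$, with $R$ the population version of the function in (8). This function is convex on $[0,\kappa)$ and on $(1-\kappa,1]$, and vanishes at 0 and 1. The integral is therefore within a factor depending only on $\kappa$ of $D$, so Theorem 2.6 applies to it for every fixed $\kappa\le1/4$. Some restriction is needed, since an extremely small prediction can incur a large expected logarithmic loss on an event that is too rare to appear in the sample.

Two questions remain. The logarithmic factors in Theorem 3.2 are not matched by the lower bound. Also, the constants in our algorithms are far too conservative for direct use, and we have not studied tuned versions by simulation.
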